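# A Rejection Sampler for the Bingham Distribution from Gaussian Draws of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditioning a centred Gaussian vector in $\mathbb R^d$ to have unit length produces the Bingham distribution. The conditioning event is null, and the standard exact samplers get around this by using the covariance matrix $\Sigma$ explicitly. For the sampler of Kent–Ganeiber–Mardia, tuned so that $\operatorname{tr}\Sigma=1$, Power recently showed that the worst-case acceptance probability has order $d^{-1/2}$.

This note shows that $\Sigma$ need not be known. We give a rejection sampler which takes three draws from $\mathcal N(0,\Sigma)$ per trial, inspects only their Gram matrix, and on acceptance returns a linear combination of them with exactly the conditional law. It is valid for every positive definite $\Sigma$, and under the same tuning its acceptance probability obeys the dimension-free bound
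$$
\inf\{\alpha_\Sigma:\ d\ge2,\ \operatorname{tr}\Sigma=1\}\ge\frac1{57}.
$$
Without tuning, $\alpha_\Sigma\ge c\min(p,1-p)^8$, where $p$ is the Gaussian mass of the unit ball and $c>0$ is universal. More generally, $2k+1$ draws per trial suffice to condition $k$ Gaussian vectors on being orthonormal, and for $d>2k$ no exact rejection sampler which is ignorant of $\Sigma$ can use fewer. Three draws also suffice for the unit sphere of any $C^2$ norm, although there we prove no uniform acceptance bound.

## 1 Introduction

The Bingham law and its matrix version are Gaussian laws conditioned on an event of probability zero.

**Definition 1.** For $1\le k<d$, let $\mathbb V_{d,k}=\{X\in\mathbb R^{d\times k}:X^\top X=\mathbf I_k\}$. We write $\sigma$ for the uniform probability measure on any such manifold. Given $\Sigma\succ0$, define
$$
\pi_\Sigma(\mathrm dX)\propto\exp\left(-\tfrac12\operatorname{tr}\left(X^\top\Sigma^{-1}X\right)\right)\sigma(\mathrm dX).
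$$
This is the law of $k$ independent draws from $\gamma=\mathcal N(0,\Sigma)$, conditioned to be orthonormal. We call $\Sigma$ *tuned* if $\operatorname{tr}\Sigma=1$.

Taking $k=1$ and $\Sigma=(\beta\mathbf I_d+2D)^{-1}$ gives the usual Bingham density, proportional to $\exp(-x^\top Dx)$ on $\mathbb S^{d-1}$. For each symmetric $D$, exactly one $\beta$ makes $\Sigma$ positive definite and tuned.

Kent, Ganeiber and Mardia ([9], hereafter KGM) sample this law by projecting a tuned Gaussian draw onto the sphere, and accepting the projection $x$ with a probability determined by $x^\top\Sigma^{-1}x$. Power [13] proved that their acceptance probability is at least $0.759/\sqrt d$, and that this order is attained. Ge, Lee, Lu and Risteski ([4], hereafter GLLR) obtain a constant acceptance probability from a polynomial proposal, whose cost grows with the spectral range of $D$.

Both methods read the parameter matrix. By contrast, conditioning on an event of positive probability requires only a supply of draws, since one can wait for the event to occur. Power remarks that waiting is useless for the event $\|Y\|=1$. We ask whether a supply of draws is nevertheless enough.

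**Definition 2.** A *blind sampler with batch size $n$* is a measurable randomised rule, not depending on $\Sigma$, which receives $n$ independent draws from $\mathcal N(0,\Sigma)$ and either rejects or returns a point of $\mathbb V_{d,k}$. We require that, for every $\Sigma\succ0$, the acceptance probability $\alpha_\Sigma$ is positive and the returned point has law $\pi_\Sigma$ conditionally on acceptance.

There are several precedents for working from draws alone. Bernoulli factories [8] transform a coin of unknown bias exactly, and have recently been used to sample absolutely continuous tilts of a known Gaussian [1]. Ghurye and Olkin [5] estimate an unknown Gaussian density without bias, using more than $d$ draws. Elliptical slice sampling [12] accesses a Gaussian prior only by rotating pairs of draws, and gives a Markov chain. We borrow this use of rotations. We also borrow the principle of conditional Monte Carlo [16], in which a draw is moved onto a constraint and then reweighted. To our knowledge, the existence of a blind sampler has not been considered before.

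Our aim is to construct one and to bound its cost. For $k=1$ it has batch size three and uses $\mathcal O(d)$ further arithmetic operations per trial. For tuned $\Sigma$ it needs at most $171$ draws on average in every dimension, so it removes the factor $\sqrt d$ from the KGM guarantee while using less information. For general $k$ it has batch size $2k+1$, which we prove minimal when $d>2k$.

We begin by describing the sampler, and then prove exactness by integrating one measure in two orders. This expresses the acceptance probability as a density multiplied by a moment of a determinant. We bound the two factors by a correlation comparison and an isoperimetric comparison, and then establish minimality. We finish with other norms and a comparison of the available methods.

## 2 Target and proposal

Arrange the draws as the columns of $Y\in\mathbb R^{d\times n}$. For any fixed orthogonal $n\times n$ matrix $Q$, the matrix $YQ$ has the same law as $Y$, whatever $\Sigma$ may be. In particular, $Yu\sim\gamma$ for each fixed unit vector $u$. Setting
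$$
H=Y^\top Y-\mathbf I_n,
$$
we have $\|Yu\|=1$ exactly when $u^\top Hu=0$. It is therefore natural to propose $Yu$ for a unit vector $u$ on this cone.

Since $u$ now depends on $Y$, the proposal must be weighted. The appropriate weight is unbounded, so it cannot serve as an acceptance probability. However, a rotation which produces $Yu$ also produces $n-1$ unused draws. Multiplying the weight by a function of these changes the output measure only by a constant factor, and a suitable function cancels the singularity. For $k=1$, this leads to the following trial.

1. Draw $Y\in\mathbb R^{d\times3}$. Reject if $H$ is singular or definite.
2. Otherwise one of $\pm H$ has eigenvalues $\lambda_0,-\lambda_1,-\lambda_2$ with all $\lambda_j>0$. Let $e_0,e_1,e_2$ be corresponding orthonormal eigenvectors, and put $r_j=\lambda_0/\lambda_j$. With a uniform angle $\theta$ and a uniform sign, set
$$
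u=\pm\frac{e_0+\sqrt{r_1}\cos\theta\,e_1+\sqrt{r_2}\sin\theta\,e_2}{\sqrt{1+r_1\cos^2\theta+r_2\sin^2\theta}}.
$$
3. Return $Yu$ with probability
$$
\mathsf a=\frac{\sqrt{\left(1-r_1^2\cos^2\theta-r_2^2\sin^2\theta\right)_+}}{1+r_1\cos^2\theta+r_2\sin^2\theta}.
$$

For general $k$, take $n=2k+1$. Reject unless there is an orthogonal $Q$ such that
$$
Q^\top HQ=\pm\operatorname{diag}(L,-N),\tag{2.1}
$$
where $L$ and $N$ are positive definite diagonal matrices of sizes $k$ and $k+1$. Draw $\Omega\in\mathbb V_{k+1,k}$ and $O\in\mathrm O(k)$ independently and uniformly, and set
$$
T=N^{-1/2}\Omega L^{1/2},\qquad K=N^{-1}\Omega L,\qquad U=Q\begin{pmatrix}\mathbf I_k\\T\end{pmatrix}\left(\mathbf I_k+T^\top T\right)^{-1/2}O.\tag{2.2}
$$
Then $U\in\mathbb V_{n,k}$. Moreover, $T^\top NT=L$ gives $U^\top HU=0$, so that $YU\in\mathbb V_{d,k}$. Return $X=YU$ with probability
$$
\mathsf a=\frac{\det\left(\mathbf I_k-K^\top K\right)^{k/2}}{\det\left(\mathbf I_k+T^\top T\right)^{k}}\quad\text{if }\|K\|_{\mathrm{op}}<1,\qquad\mathsf a=0\quad\text{otherwise}.\tag{2.3}
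$$
This number lies in $[0,1]$, and the case $k=1$ is the three-step trial above.

## 3 The unused draws cancel the singularity

If a smooth map $\Xi$ is a submersion along its zero set and $\nu$ is a measure with smooth density, write $\delta(\Xi)\,\nu$ for the vague limit of $\chi_\varepsilon(\Xi)\,\nu$, where $\chi_\varepsilon$ is a compactly supported approximate identity. On symmetric matrices, Lebesgue measure refers to the entries on and above the diagonal.

Let $G_j$ be the Gram matrix of $j$ independent draws, and let $f_k$ be the continuous density of $G_k$ on the positive definite cone. Since $\delta(X^\top X-\mathbf I_k)\,\mathrm dX$ is invariant under $\mathrm O(d)$,
$$
\delta\left(X^\top X-\mathbf I_k\right)\gamma^{\otimes k}(\mathrm dX)=f_k(\mathbf I_k)\,\pi_\Sigma(\mathrm dX).\tag{3.1}
$$

For $U\in\mathbb V_{n,k}$, choose $U_\perp$ so that $(U,U_\perp)$ is orthogonal. For a symmetric matrix $M$ of size $k+1$, put
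$$
g(M)=|\det M|^{k/2}\,\mathbf 1\{M\succ0\text{ or }M\prec0\}.
$$
Given a bounded measurable $h\ge0$, we evaluate
$$
I(h)=\iint h(YU)\,g\left(U_\perp^\top HU_\perp\right)\delta\left(U^\top HU\right)\gamma^{\otimes n}(\mathrm dY)\,\sigma(\mathrm dU)
$$
in both orders.

**Interchanging the integrals.** Consider the open set where $\det H\ne0$. Along its zero set there, the map $(Y,U)\mapsto U^\top HU$ is a submersion in $Y$ alone, because $YU$ has rank $k$. It is also a submersion in $U$ alone, because $HU$ has rank $k$ and its columns are orthogonal to those of $U$.

For a continuous test function with compact support in this open set, replace $\delta$ by $\chi_\varepsilon$ and apply Fubini's theorem. By the implicit function theorem and compactness, the inner integrals converge uniformly in either order. The two iterated measures therefore agree on $\{\det H\ne0\}$.

The complement carries no mass in either order. When $Y$ is the outer variable, this holds because $\det H\neq0$ almost surely. When $U$ is the outer variable, write $X=YU$ and $V=YU_\perp$. On the constraint,
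$$
\det H=\det\begin{pmatrix}0&X^\top V\\V^\top X&V^\top V-\mathbf I_{k+1}\end{pmatrix}.
$$
For each $X\in\mathbb V_{d,k}$, this polynomial in $V$ is nonzero at $V=(X,0)$, and hence is nonzero almost everywhere.

**Integrating over $Y$ first.** For fixed $U$, the matrices $X=YU$ and $V=YU_\perp$ are independent under $\gamma^{\otimes n}$, with laws $\gamma^{\otimes k}$ and $\gamma^{\otimes(k+1)}$. By (3.1),
$$
I(h)=f_k(\mathbf I_k)\;\mathbb E\left[g(G_{k+1}-\mathbf I_{k+1})\right]\int h\,\mathrm d\pi_\Sigma.\tag{3.2}
$$

**Integrating over $U$ first.** A nonsingular quadratic form on $\mathbb R^{2k+1}$ vanishes on some $k$-dimensional subspace exactly when (2.1) holds. In that case, $U^\top HU=0$ forces the top $k\times k$ block of $Q^\top U$ to be invertible, since $N$ is definite. We may therefore use the last formula in (2.2) as a system of coordinates, with $T\in\mathbb R^{(k+1)\times k}$ now unconstrained.

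Under $\sigma$, the matrix $O$ is uniform and independent of $T$, which has the matrix Cauchy density [6, Chapter 4]
$$
\frac{\Gamma_k(k+\frac12)}{\pi^{k(k+1)/2}\,\Gamma_k(\frac k2)}\det\left(\mathbf I_k+T^\top T\right)^{-(2k+1)/2}.
$$
Here $\Gamma_k$ is the multivariate gamma function. We use two standard Jacobians [11, Section 2.1]. First, congruence by $E$ on symmetric $k\times k$ matrices has Jacobian $|\det E|^{k+1}$, so
$$
\delta\left(U^\top HU\right)=\det\left(\mathbf I_k+T^\top T\right)^{(k+1)/2}\delta\left(L-T^\top NT\right).
$$
Second, the polar decomposition $N^{1/2}T=\Omega P^{1/2}$ gives
$$
\mathrm dT=(\det N)^{-k/2}\frac{\pi^{k(k+1)/2}}{\Gamma_k(\frac{k+1}2)}\,\mathrm dP\,\sigma(\mathrm d\Omega).
$$
No power of $\det P$ appears, because $T$ has exactly $k+1$ rows. Integrating out $P$ sets $P=L$, and we obtain
$$
C_k\,\delta\left(U^\top HU\right)\sigma(\mathrm dU)=\frac{\sigma(\mathrm d\Omega)\,\sigma(\mathrm dO)}{\left[\det N\,\det\left(\mathbf I_k+T^\top T\right)\right]^{k/2}},\qquad C_k=\frac{\Gamma_k(\frac k2)\,\Gamma_k(\frac{k+1}2)}{\Gamma_k(k+\frac12)}.\tag{3.3}
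$$

It remains to compute $g$. The columns of $Q\binom{-T^\top}{\mathbf I_{k+1}}$ form a basis for the orthogonal complement of $U$, with Gram matrix $\mathbf I_{k+1}+TT^\top$. In this basis, the restriction of $H$ is, up to sign,
$$
N-TLT^\top=N^{1/2}\left(\mathbf I_{k+1}-KK^\top\right)N^{1/2}.
$$
Since $KK^\top$ is singular, this matrix is definite exactly when $\|K\|_{\mathrm{op}}<1$. In that case,
$$
g\left(U_\perp^\top HU_\perp\right)=\left[\frac{\det N\,\det\left(\mathbf I_k-K^\top K\right)}{\det\left(\mathbf I_k+T^\top T\right)}\right]^{k/2}.
$$
On multiplying by (3.3), the unbounded factor $(\det N)^{-k/2}$ cancels, and what remains is (2.3). Hence $C_kI(h)=\mathbb E[h(X);\text{accept}]$. Comparing with (3.2) proves the following.

**Theorem 3.** *For $1\le k<d$, the rule (2.1)–(2.3) is a blind sampler with batch size $2k+1$. For every $\Sigma\succ0$,*
$$
\alpha_\Sigma=C_k\,f_k(\mathbf I_k)\,\mathbb E\left[g(G_{k+1}-\mathbf I_{k+1})\right]>0.
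$$
*In particular, if $k=1$ and $f_S$ is the density of $S=\|Y_1\|^2$, then*
$$
\alpha_\Sigma=2f_S(1)\,J,\qquad J=\mathbb E\sqrt{\left(\det(G_2-\mathbf I_2)\right)_+}.
$$

Power's identity for the KGM sampler has the same shape, with $f_S(1)$ multiplied by a number of order $d^{-1/2}$. Here the multiplier $J$ adapts to the fluctuations of $S$.

## 4 Acceptance bounds

Let $w_1\ge\dots\ge w_d>0$ be the eigenvalues of $\Sigma$, and put $s^2=\sum_iw_i^2$. Then $S=\sum_iw_iZ_i^2$ for independent standard normal variables $Z_i$, and $\operatorname{Var}S=2s^2$. Write $\Phi$ and $\phi$ for the distribution function and density of a standard normal variable $Z$.

Until Section 4.4 we take $k=1$. With $F$ the distribution function of $S$, set
$$
p=F(1),\qquad z=\Phi^{-1}(p),\qquad m_-=\mathbb E(1-S)_+,\qquad m_+=\mathbb E(S-1)_+.
$$
We shall bound $J$ below in terms of $m_-$, and $f_S(1)$ in terms of $1/m_+$. For tuned $\Sigma$ we have $m_-=m_+$, so the unknown scale cancels.

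### 4.1 Correlation comparison

Put $A_j=(1-\|Y_j\|^2)_+$ and $R=\langle Y_1,Y_2\rangle$. Keeping only the event $G_2\prec\mathbf I_2$ gives
$$
J\ge\mathbb E\left(\sqrt{A_1A_2}-|R|\right)_+=\int_0^\infty\mathbb P\left(A_1A_2>x^2,\ |R|\le x\right)\mathrm dx.
$$
To separate the two events, we use the inequalities of Khatri and Šidák [10, 14] and of Harris [7].

**Theorem 4.** *(i) Under a centred Gaussian measure, a symmetric convex set and a symmetric strip are nonnegatively correlated. (ii) Two bounded, coordinatewise nonincreasing functions of independent real random variables are nonnegatively correlated.*

Given $Y_1$, our two events place $Y_2$ in a centred ball, possibly empty, and in a symmetric strip. Part (i) bounds their joint conditional probability below by the product. Conditionally, $R$ is centred normal with variance $\sum_iw_i^2Z_i^2$, so both factors are nonincreasing in each $Z_i^2$. Part (ii) then gives
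$$
J\ge\mathbb E\,\Psi\left(\sqrt{A_1A_2}\right),\qquad\Psi(y)=\int_0^y\mathbb P(|R|\le x)\,\mathrm dx.\tag{4.1}
$$

Next, $R/s$ is a mixture of centred normal variables whose variance $v$ has mean one. Fix $0<x\le7/6$. The function $v\mapsto2\Phi(x/\sqrt v)-1$ tends to $1$ at the origin, is concave up to $x^2/3$, and is convex thereafter. Its tangent at $v=1$ lies below it on the convex part. The intercept of this tangent is $2\Phi(x)-1+x\phi(x)$, which increases with $x$ on our range and is less than $0.993$ at $x=7/6$. The tangent therefore lies below the function on the concave part too. Averaging over $v$ gives
$$
\mathbb P(|R|\le xs)\ge2\Phi(x)-1\ge\sqrt{\tfrac2\pi}\left(x-\tfrac{x^3}6\right).
$$
The cubic lower bound persists for $x>7/6$, because its maximum over $x\ge0$ is $4/(3\sqrt\pi)<0.753$, whereas $2\Phi(7/6)-1>0.756$. Integrating,
$$
\Psi(ys)\ge\frac s{\sqrt{2\pi}}\left(y^2-\frac{y^4}{12}\right),\qquad y\ge0.\tag{4.2}
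$$

### 4.2 Isoperimetric comparison

Power bounds $f_S(1)$ below by an absolute constant, using the Gaussian $S$-inequality. We need a bound which improves as $S$ concentrates, and obtain it from Ehrhard's inequality [2].

**Theorem 5.** *For a nondegenerate Gaussian measure $\gamma$, convex bodies $K_0,K_1$ and $t\in[0,1]$,*
$$
\Phi^{-1}\big(\gamma((1-t)K_0+tK_1)\big)\ge(1-t)\,\Phi^{-1}(\gamma(K_0))+t\,\Phi^{-1}(\gamma(K_1)).
$$

Applied to centred balls, this shows that the increasing function $r\mapsto\Phi^{-1}(F(r^2))$ is concave. Hence $\Phi^{-1}\circ F$ is concave on $(0,\infty)$. Its tangent at $1$ gives $F(1+x)\le\Phi\big(z+xf_S(1)/\phi(z)\big)$. Integrating the complementary probabilities over $x>0$ yields
$$
f_S(1)\ge\frac{\phi(z)\,\mathbb E(Z-z)_+}{m_+}.\tag{4.3}
$$

The same concavity makes $F$ log-concave, so $pF(1-x-y)\le F(1-x)F(1-y)$ for $x,y\ge0$. Integrating over both variables gives
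$$
\mathbb EA_1^2\le2m_-^2/p.\tag{4.4}
$$

Now choose $0<\eta\le\min(m_-/s,\,p)$ and put $t=\eta s/m_-\le1$. Since $\Psi$ is convex and vanishes at zero, $\Psi(y)\ge\Psi(ty)/t$. Using (4.1), (4.2), (4.4) and the independence of $A_1$ and $A_2$,
$$
J\ge\frac s{t\sqrt{2\pi}}\left(\frac{t^2m_-^2}{s^2}-\frac{t^4(\mathbb EA_1^2)^2}{12s^4}\right)\ge\frac{m_-\,\eta}{\sqrt{2\pi}}\left(1-\frac{\eta^2}{3p^2}\right).
$$
Together with (4.3), this gives
$$
\alpha_\Sigma\ge\sqrt{\frac2\pi}\;\phi(z)\,\mathbb E(Z-z)_+\;\frac{m_-}{m_+}\;\eta\left(1-\frac{\eta^2}{3p^2}\right).\tag{4.5}
$$

### 4.3 The dimension-free guarantee

To find an admissible $\eta$, we use the characteristic function bound
$$
\left|\mathbb E\,\mathrm e^{\mathrm itS}\right|=\prod_i\left(1+4w_i^2t^2\right)^{-1/4}\le\left(1+4s^2t^2\right)^{-1/4}.\tag{4.6}
$$

Suppose first that $\Sigma$ is tuned. The formula $|x|=\frac2\pi\int_0^\infty(1-\cos tx)\,t^{-2}\,\mathrm dt$ gives
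$$
2m_-=2m_+=\mathbb E|S-1|\ge\frac2\pi\int_0^\infty\frac{1-(1+4s^2t^2)^{-1/4}}{t^2}\,\mathrm dt=\frac{\Gamma(3/4)}{\sqrt\pi\,\Gamma(5/4)}\,s>\frac34s.
$$
As in [13], we invoke the theorem of Székely and Bakirov [15], by which a positive Gaussian quadratic form lies below its mean with probability between $1/2$ and $2\Phi(1)-1$. Thus $p\ge1/2$, and we may take $\eta=3/8$. Also $0\le z<0.476$. On this interval, $\phi(z)\,\mathbb E(Z-z)_+$ is decreasing and exceeds $0.073$. Hence (4.5) gives
$$
\alpha_\Sigma\ge\sqrt{\frac2\pi}\cdot0.073\cdot\frac{39}{128}>\frac1{57}.
$$

For arbitrary $\Sigma$, write $\bar p=\min(p,1-p)$, and let $c$ and $C$ denote positive universal constants. Esseen's concentration inequality [3], followed by (4.6), gives
$$
\sup_y\mathbb P(y\le S\le y+x)\le Cx\int_0^{1/x}\left|\mathbb E\,\mathrm e^{\mathrm itS}\right|\mathrm dt\le C\sqrt{2x/s}.
$$
It follows that $F(1-cp^2s)\ge p/2$. Hence $m_-\ge cp^3s$, and we may take $\eta=cp^3$.

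Chebyshev's inequality gives $|\mathbb ES-1|\le s\sqrt{2/\bar p}$, so $m_+\le Cs/\sqrt{\bar p}$. The concavity of $\phi\circ\Phi^{-1}$ gives $\phi(z)\ge c\bar p$, and the boundedness of $\phi$ gives $\mathbb E(Z-z)_+\ge c(1-p)^2$. Substitution in (4.5) yields $\alpha_\Sigma\ge c\,\bar p^{3/2}(1-p)^2p^6$. Since $(1-p)^2p^6\ge\bar p^6/4$, we have proved our main estimate.

**Theorem 6.** *Let $k=1$, $d\ge2$ and $\Sigma\succ0$. If $\operatorname{tr}\Sigma=1$, then the sampler of Section 2 satisfies*
$$
\alpha_\Sigma\ge\frac1{57},
$$
*so one exact Bingham sample costs at most $171$ Gaussian draws in expectation. For arbitrary $\Sigma\succ0$,*
$$
\alpha_\Sigma\ge c\min(p,1-p)^8,\qquad p=\mathbb P(\|Y_1\|\le1),
$$
*where $c>0$ is universal.*

### 4.4 Orthonormal frames

For $k\ge2$, a dimension-free bound holds provided that the leading $k-1$ eigenvalues do not account for almost all of $s^2$. Fix $\kappa\in(0,1]$, and consider tuned matrices with $\sum_{i\ge k}w_i^2\ge\kappa s^2$.

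Let $\bar{\mathsf a}(H)$ be the acceptance probability conditional on $H$. It is invariant under positive scaling, continuous at nonsingular matrices, and zero at singular ones. In particular, it is lower semicontinuous. Let $\mathcal U$ be the open set of matrices with $k$ positive and $k+1$ negative eigenvalues, where each positive eigenvalue is smaller than the modulus of each negative one. On $\mathcal U$ we have $\|K\|_{\mathrm{op}}<1$, and so $\bar{\mathsf a}>0$.

Suppose that $\alpha_\Sigma\to0$ along a sequence of these covariances, in possibly varying dimensions. With $a_i=w_i/s$ and independent $\xi_i\sim\mathcal N(0,\mathbf I_n)$, tuning gives
$$
H/s\overset{\mathrm d}=\sum_ia_i\left(\xi_i\xi_i^\top-\mathbf I_n\right).
$$
Pad $(a_i)$ with zeros, and pass to a subsequence on which each $a_i$ converges to some $b_i$. Split the sum at a sufficiently slowly increasing index. The head converges in $L^2$. The coefficients in the tail tend uniformly to zero, so the central limit theorem applies to it. Thus $H/s$ converges in law to
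$$
H_\infty=\sum_ib_i\left(\xi_i\xi_i^\top-\mathbf I_n\right)+\tau E,\qquad\tau^2=1-\sum_ib_i^2,
$$
where $E$ is an independent nondegenerate Gaussian symmetric matrix.

If $\tau>0$, then $H_\infty$ has full support. If $\tau=0$, then $\sum_{i\ge k}b_i^2\ge\kappa$, so $b_k>0$. For $j\ge k$, put $\lambda=\sum_{i\le j}b_i\ge b_1$. Taking $\xi_1,\dots,\xi_k$ orthogonal and of suitable lengths, and $\xi_{k+1}=\dots=\xi_j=0$, shows that the sum of the first $j$ terms has
$$
\operatorname{diag}\left(\tfrac\lambda2\mathbf I_k,\,-\lambda\mathbf I_{k+1}\right)
$$
in its support. The open ball of radius $\lambda/4$ about this matrix, in operator norm, lies in $\mathcal U$. For large $j$, the independent remainder has norm below $b_1/8$ with positive probability.

In both cases $\mathbb P(H_\infty\in\mathcal U)>0$. Lower semicontinuity gives $\liminf\alpha_\Sigma\ge\mathbb E\,\bar{\mathsf a}(H_\infty)>0$, a contradiction.

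**Theorem 7.** *For each $k$ and $\kappa\in(0,1]$, there is $c(k,\kappa)>0$ such that the sampler of Section 2 has $\alpha_\Sigma\ge c(k,\kappa)$ whenever $d>k$, $\operatorname{tr}\Sigma=1$ and $\sum_{i\ge k}w_i^2\ge\kappa\sum_iw_i^2$.*

### 4.5 Sharpness of the batch size

Let $d>2k$, and suppose that a blind sampler has batch size at most $2k$. By supplying draws which it ignores, we may take the batch size to be exactly $2k$. We make no assumption on how its output $X$ is formed. Put
$$
W=YY^\top,\qquad W'=W-XX^\top,
$$
and write $\mathbb E_*$ for expectation under $\Sigma=\mathbf I_d$, conditionally on acceptance.

For a symmetric matrix $\Theta$ near zero, take $\Sigma=(\mathbf I_d+\Theta)^{-1}$. The likelihood ratio of the batch relative to $\Sigma=\mathbf I_d$ is proportional to $\exp(-\frac12\operatorname{tr}(\Theta W))$. Applying exactness to the test function $h(X)\exp(\frac12\operatorname{tr}(\Theta XX^\top))$ gives
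$$
\mathbb E_*\left[h(X)\exp\left(-\tfrac12\operatorname{tr}(\Theta W')\right)\right]=c(\Theta)\int h\,\mathrm d\sigma
$$
for all bounded measurable $h$, where $c(\Theta)$ is finite and does not depend on $h$. By uniqueness of Laplace transforms, $X$ is uniform and independent of $W'$ under $\mathbb E_*$.

For almost every value of $W'$, the matrix $W'+XX^\top$ is therefore positive semidefinite of rank $2k$ for almost every $X$. By continuity, it is positive semidefinite for every $X$. Choosing $X$ orthogonal to a given vector shows that $W'\succeq0$. For generic $X$, the rank of $W'+XX^\top$ is then $\min(d,k+\operatorname{rank}W')$. As $d>2k$, we conclude that $W'$ has rank $k$.

Write $W'=VV^\top$, with $V\in\mathbb R^{d\times k}$ a measurable function of $W'$. The Gram matrices of $Y$ and $(X,V)$ have the same spectrum, so
$$
|\det H|=\left|\det\begin{pmatrix}0&X^\top V\\V^\top X&V^\top V-\mathbf I_k\end{pmatrix}\right|=\det\left(X^\top V\right)^2.\tag{4.7}
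$$

We compare negative moments of the two sides. Under $\Sigma=\mathbf I_d$, the eigenvalues $\ell_i$ of $Y^\top Y$ have density proportional to
$$
\prod_i\ell_i^{(d-2k-1)/2}\mathrm e^{-\ell_i/2}\prod_{i<j}|\ell_i-\ell_j|,
$$
which is at most a constant multiple of $\prod_i\mathrm e^{-\ell_i/4}$. Hence $|\det H|^{-1/2}=\prod_i|\ell_i-1|^{-1/2}$ is integrable, and it remains so after conditioning on acceptance.

On the other hand, fix $V$ and realise a uniform $X$ as $B(B^\top B)^{-1/2}$, where $B$ is a standard Gaussian $d\times k$ matrix. Since $X$ and $B^\top B$ are independent,
$$
\mathbb E\left|\det(B^\top V)\right|^{-1}=\mathbb E\left|\det(X^\top V)\right|^{-1}\;\mathbb E\det(B^\top B)^{-1/2}.
$$
The last factor is finite because $d>k$. The left side is infinite, because $|\det(B^\top V)|$ is distributed as a constant times a product of independent $\chi_1,\dots,\chi_k$ variables, and $\mathbb E\chi_1^{-1}=\infty$. Thus $\mathbb E_*|\det(X^\top V)|^{-1}=\infty$, contradicting (4.7).

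**Theorem 8.** *If $d>2k$, the least batch size of a blind sampler on $\mathbb V_{d,k}$ is exactly $2k+1$. In particular, on $\mathbb S^{d-1}$ with $d\ge3$, three draws per trial are necessary and sufficient.*

## 5 Other norms

The cancellation in Section 3 is a consequence of curvature, and extends beyond the Euclidean sphere. Let $\|\cdot\|_*$ be a norm which is $C^2$ away from the origin, and put $q=\|\cdot\|_*^2$. By homogeneity its Hessian is bounded, so we can choose $\Lambda$ such that $\Lambda\|y\|^2-q(y)$ is convex. This function is even and vanishes at zero, so it is also nonnegative. For $V\in\mathbb R^{d\times2}$, define
$$
N_V=\mathbf I_2-\Lambda V^\top V,\qquad g_*(V)=\sqrt{\det N_V}\ \text{ if }N_V\succ0,\qquad g_*(V)=0\ \text{ otherwise}.
$$
Given three draws $Y$, let $\rho_Y$ be the measure $\delta(q(Yu)-1)\,\sigma(\mathrm du)$ on the regular part of the curve $\{u\in\mathbb S^2:q(Yu)=1\}$. We claim that
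$$
2g_*(Yu_\perp)\,\rho_Y(\mathrm du)\tag{5.1}
$$
has total mass at most one.

Fix a unit vector $u$ for which $V=Yu_\perp$ has $N_V\succ0$. The curve misses the equator orthogonal to $u$, since $q(Vv)\le\Lambda\|Vv\|^2<1$ for unit $v$. Away from the equator, use the coordinates $\pm(u+u_\perp y)/\sqrt{1+\|y\|^2}$ with $y\in\mathbb R^2$. Writing $\psi(y)=q(Yu+Vy)-1-\|y\|^2$, we have
$$
\rho_Y(\mathbb S^2)=\frac1{2\pi}\int_{\nabla\psi\ne0}\frac{\delta(\psi(y))}{\sqrt{1+\|y\|^2}}\,\mathrm dy.
$$
The function $\psi(y)+y^\top N_Vy$ is concave, so $\psi$ has a unique maximiser $y_0$. In polar coordinates $(r,\theta)$ for $N_V^{1/2}(y-y_0)$, it satisfies $\partial_r\psi\le-2r$. Each ray thus contains at most one zero, which contributes $r/|\partial_r\psi|\le1/2$. It follows that $\rho_Y(\mathbb S^2)\le1/(2g_*(V))$. Since this holds for every such $u$, the claim follows.

We may therefore draw $u$ from the sub-probability measure (5.1), reject with the remaining probability, and return $Yu$. The interchange of integrals in Section 3 applies on the open set where the derivative in $u$ is nonzero. For fixed $u$ and $x=Yu$ with $q(x)=1$, the omitted set is $\{V:V^\top\nabla q(x)=0\}$, which is null. Integrating over $Y$ first, as in (3.2), gives the following.

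**Theorem 9.** *For every norm which is $C^2$ away from the origin, the rule (5.1) uses three draws and does not depend on $\Sigma$. For every $\Sigma\succ0$, its output on acceptance has law proportional to $\delta(q(y)-1)\,\gamma(\mathrm dy)$, that is, the law of $Y_1$ given $\|Y_1\|_*=1$. Its acceptance probability is $2f_{q(Y_1)}(1)\,\mathbb E\,g_*(Y_1,Y_2)>0$.*

This rule requires integration along a curve, and we claim no dimension-free bound on its acceptance probability.

## 6 Comparing with KGM and GLLR

Power's sharpness example is the limit $\Sigma\to\operatorname{diag}(1,0,\dots,0)$. In this limit, the eigenvalues of our $3\times3$ matrix $H$ are $\ell-1,-1,-1$, with $\ell\sim\chi_3^2$. A trial succeeds with probability $\sqrt{(2-\ell)/\ell}$ when $1<\ell<2$, and fails otherwise. By bounded convergence,
$$
\alpha_\Sigma\longrightarrow\frac1{\sqrt{2\pi}}\int_1^2\sqrt{2-\ell}\;\mathrm e^{-\ell/2}\,\mathrm d\ell=0.133\ldots
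$$
in every dimension. The constant $1/57$ in Theorem 6 is therefore within a factor of eight of the best constant for this sampler.

On this example we use about $22.5$ draws per sample, while KGM use about $1.17\sqrt d$. The two counts cross near $d=370$. When $\Sigma$ is known and the dimension is small, or the target is close to uniform, KGM remains the cheaper method.

When $D$ is given, one can diagonalise and tune it as usual. The expected cost per sample in the eigenbasis is then $\mathcal O(d)$, compared with $\mathcal O(d^{3/2})$ for KGM, although any change of basis must still be paid for. Unlike the GLLR bound, this cost does not depend on the spectral range of $D$. The main difference arises when the Gaussian is available only through a simulator or a stream of observations. Neither earlier method can then be run as stated, whereas the sampler of Section 2 is unchanged.

## 7 Conclusion

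A centred Gaussian vector can be conditioned exactly on its length without knowledge of its covariance. Three draws per trial suffice, two do not when $d\ge3$, and the expected number of trials is bounded independently of the dimension whenever the prescribed length stays away from the extreme quantiles.

We have not determined the best constant in Theorem 6, for which the value $0.133\ldots$ above is a natural candidate. We also leave open whether a dimension-free guarantee is possible when the mean is unknown as well, so that the target is a Fisher–Bingham law. Only the rotations which fix $(1,\dots,1)$ then preserve the law of the batch, and the cancellation in Section 3 no longer applies directly.
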